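\documentclass{llncs}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\lra}{\longrightarrow}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\EA}{\mathsf{EA}}
\newcommand{\PRA}{\mathsf{PRA}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\ACA}{\mathsf{ACA}_0}
\newcommand{\WKL}{\mathsf{WKL}_0}
\newcommand{\BA}{\mathsf{I}\Delta_0+\Omega_1}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Mul}{\mathit{Mul}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\run}{\mathit{run}}
\newcommand{\ul}{\underline}

\begin{document}
\title{What is the logical strength of Ordered resolution with the usual
orders?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine which finitely axiomatized theories can be interpreted in a
finite set of clauses saturated for Ordered resolution with selection, when
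the order is built from a Knuth-Bendix order or a lexicographic path order and
each redundant inference is justified by finitely many instances of clauses.
If atoms are compared as terms, Knuth-Bendix orders with positive weights give
exactly the theories interpretable in Robinson arithmetic, while general
Knuth-Bendix orders and lexicographic path orders give exactly those provably
consistent in Primitive recursive arithmetic. If predicate symbols may be
compared first, all three give exactly those provably consistent in Peano
arithmetic.
\end{abstract}

\section{Introduction}

A complete proof search method can be used to prove that a theory is
consistent: it is enough that the search for a contradiction stops without
finding one. With {\em Ordered resolution with selection} \cite{BG}, such a
search leaves a finite {\em saturated} set of clauses, in which every
inference is redundant. This set certifies its own consistency, and that of
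every theory interpretable in it.

Burel and Dowek \cite{BD} have observed that G\"odel's second incompleteness
theorem limits these certificates. If the stability and the totality of the
order are provable in Simple type theory, then the method must loop on Simple
type theory, and on its provably complete translations. This is how they
separate it from {\em Polarized resolution modulo}. They conclude that the
logical strength of a method is bounded by that of a theory proving its
completeness. Their argument does not tell what this strength is.

To ask for it, we must allow a change of presentation, since saturation
depends on the choice of axioms. We cannot allow every provably complete
translation, since a theory known to be consistent could be translated to the
empty set. We therefore use interpretations, which cover Skolemization, the
introduction of definitions and the addition of lemmas, and we ask: {\em which
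theories are interpretable in a finite saturated set?} The next example shows
why the answer may involve strong theories.

\begin{example}\label{first}
Consider the clauses
$$\ul{N(0)} \qquad \ul{N(s\,x)}, \neg N(x) \qquad
\ul{P(0)} \qquad \ul{P(s\,x)}, \neg P(x) \qquad \ul{\neg N(x)}, P(x)$$
and a lexicographic path order with $N$ above $P$. The underlined literal is
the greatest one in the first four clauses, and is selected in the last. There
are two inferences. One yields $P(0)$, which is in the set. The other yields
$\neg N(x), P(s\,x)$. This follows from the last two clauses, which are
smaller than the premise $\neg N(s\,x), P(s\,x)$. So the set is saturated. Yet
the last clause is not a consequence of the others: checking redundancy has
amounted to proving it by induction.
\end{example}

We answer the question for finitely axiomatized theories and for the orders
built from a Knuth-Bendix order or a lexicographic path order
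(Theorem~\ref{main}). Depending on the order, the strength is exactly that of
Robinson arithmetic $\Q$, of Primitive recursive arithmetic $\PRA$, or of
Peano arithmetic $\PA$. If redundancy is limited to tautologies and
subsumption, it is that of $\Q$ for all these orders. Throughout, equality is
not built into the calculus, and the redundancy of an inference must be shown
by one finite set of instances, as in Example~\ref{first}. Such a
justification can be checked mechanically. We do not claim that a given prover
will find it.

The link between saturation and induction is the basis of proof by
consistency, and guards such as $N$ are used in this way by Ganzinger and
Stuber \cite{GS}. Hetzl and Vierling \cite{HV} compare provers extended with
induction to fragments of arithmetic. They measure what these provers refute,
whereas we measure what the unextended method shows to be consistent. Basin
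and Ganzinger \cite{Basin} derive complexity bounds from saturation, and
Chevalier and Kourjieh \cite{CK} extract from a saturated set a finite rewrite
system on atoms, in order to decide ground entailment. We borrow this system
for our upper bounds.

\section{Saturated sets}

Signatures are finite and contain a constant. Clauses are finite multisets of
literals. To order atoms, we treat predicate symbols as function symbols and
fix a total precedence on all symbols.

In the {\em lexicographic path order} (LPO), $l = f(l_1, ..., l_n) \succ r$ if
$l_i \succeq r$ for some $i$, or if $r = g(r_1, ..., r_m)$, $l \succ r_j$ for
all $j$, and either $f$ is above $g$, or $f = g$ and $l_i \succ r_i$ at the
first position where the arguments differ.

A {\em Knuth-Bendix order} (KBO) gives each symbol a weight in $\mathbb N$.
Variables have a common positive weight and constants have at least this
weight. A unary symbol may have weight $0$ only if it is the greatest symbol.
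Write $w(t)$ for the total weight of $t$. Then $l \succ r$ if no variable
occurs more often in $r$ than in $l$, and either $w(l) > w(r)$, or
$w(l) = w(r)$ and one of the following holds: $r$ is a variable and
$l = f^n(r)$ with $n \geq 1$; the head of $l$ is above that of $r$; the heads
are equal and $l_i \succ r_i$ at the first position where the arguments
differ. The order is {\em positive} if all weights are.

An LPO or a KBO used directly on atoms is called {\em flat}. A {\em layered}
order gives each predicate symbol a level in $\mathbb N$, compares atoms by
their levels first, and uses an LPO or a KBO within a level (see \cite{KMV}
for such extensions of the KBO). All these orders are stable by substitution
and total on ground atoms. These facts, like transitivity and irreflexivity,
are proved by induction on the size of terms, in Elementary arithmetic
$\EA = \mathsf{I}\Delta_0 + \exp$. Literals are compared by their atoms, with
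$\neg A \succ A$, and clauses by the multiset extension.

A selection function marks some negative literals in each clause of a set $S$.
Instances inherit the marks. A {\em candidate} is a step of resolution or of
factoring
$$\frac{C, A \qquad D, \neg A}{C, D} \qquad\qquad \frac{C, A, A}{C, A}$$
whose premises are obtained from renamed clauses of $S$ by applying the most
general unifier of the two displayed atoms. The rightmost premise is the
{\em main} premise, and the other one, if any, is the {\em side} premise. A
resolution candidate is an {\em inference} if
\begin{itemize}
\item nothing is selected in the side premise and no literal of $C$ is
$\succeq A$, and
\item $\neg A$ is selected, or nothing is selected in the main premise and no
literal of $D$ is $\succ \neg A$.
\end{itemize}
A factoring candidate is an inference if nothing is selected in its premise
and no literal of $C$ is $\succ A$.

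\begin{definition}
An inference is {\em redundant} if its conclusion follows propositionally from
its side premise, if any, and finitely many instances of clauses of $S$, each
of which is $\prec$ the main premise or $\preceq$ the conclusion. These
instances, which need not be ground, are its {\em witnesses}.

The set $S$ is {\em saturated} if it is finite, does not contain the empty
clause and, for some selection function, has only redundant inferences. It is
{\em strictly saturated} if, moreover, the conclusion of each of these
inferences is a tautology or contains an instance of a clause of $S$.
\end{definition}

This covers every run that stops without the empty clause and deletes a clause
$C$ only when it follows propositionally from instances $\preceq C$ of the
remaining clauses. Indeed, by backward induction on the run, every generated
clause then follows from smaller or equal instances of the final clauses. The
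abstract criterion of \cite{BG} is more liberal, as it allows unrelated
witnesses for the infinitely many ground instances of an inference.

Call a literal of a clause {\em active} if it is selected, or if nothing is
selected and no literal of the clause is greater. By stability, if each clause
has exactly one active literal, then the only inferences are resolutions
between active literals. We underline these literals.

\begin{example}\label{base}
The {\em equality clauses} for a predicate $\approx$ are $\ul{x \approx x}$
and, for each argument position of each symbol, including $\approx$,
$$\ul{\neg\, x \approx y},\ f(...x...) \approx f(...y...) \qquad\qquad
\ul{\neg\, x \approx y},\ \neg P(...x...),\ P(...y...)$$
with $\neg\, x \approx y$ selected. They state that $\approx$ is a congruence.
Their inferences yield tautologies and instances of $x \approx x$. Thus adding
them, for a fresh $\approx$, preserves saturation and strict saturation.

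Let $S_0$ consist of the equality clauses and
$$\ul{\neg\, s\,x \approx 0} \qquad
\ul{\neg\, s\,x \approx s\,y},\ x \approx y \qquad
\ul{N(0)} \qquad \ul{N(s\,x)},\ \neg N(x)$$
$$\ul{\neg\, x \in 0} \qquad\qquad
\ul{\neg\, x \in a(y,z)},\ x \in y,\ x \approx z$$
$$\ul{x \in a(y,z)},\ \neg\, x \in y \qquad\qquad
\ul{x \in a(y,z)},\ \neg\, x \approx z$$
with $\neg\, s\,x \approx s\,y$ selected. Take a precedence with $s$ greatest
and $\in$ above $\approx$. Use the LPO, or the KBO in which $s$ has weight $0$
or $1$ and everything else has weight $1$. The underlined literals are the
active ones, and the new inferences yield $x \approx x$ and two tautologies.
So $S_0$ is strictly saturated.

The last four clauses give an empty set and the operation $y \cup \{z\}$. A
theory with these is {\em sequential}: it interprets $\BA$, and hence $\Q$,
together with a coding of sequences of arbitrary objects, indexed by the
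interpreted numbers, such that there is an empty sequence and any object can
be appended to any sequence \cite{Pudlak,VisserPairs}.
\end{example}

We identify a set of clauses with the first-order theory axiomatized by their
universal closures. Interpretations are the usual relative interpretations, in
which equality may be translated to a definable congruence.

\begin{theorem}\label{main}
Let $U$ be a finitely axiomatized theory. For each of the six classes of
orders below, $U$ is interpretable in a set saturated for some order of the
class if and only if the condition on the right holds.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
flat positive KBO & $U$ is interpretable in $\Q$\\
\hline
flat KBO & $\PRA \vdash \Con(U)$\\
flat LPO & $\PRA \vdash \Con(U)$\\
\hline
layered positive KBO & $\PA \vdash \Con(U)$\\
layered KBO & $\PA \vdash \Con(U)$\\
layered LPO & $\PA \vdash \Con(U)$\\
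\hline
\end{tabular}
\end{center}
For each of these classes, $U$ is interpretable in a strictly saturated set if
and only if it is interpretable in $\Q$.
\end{theorem}

We prove that the conditions are necessary in Section~\ref{upper} and that
they are sufficient in Section~\ref{lower}.

\section{Bounding the strength of a saturated set}\label{upper}

The usual completeness proof is a transfinite induction along the order. In
general $\PA$ does not prove that an LPO is well-founded, so we cannot just
formalize this proof. We use instead the fact that the saturation of a finite
set depends on finitely many comparisons.

\subsection{Building a model}

Fix a saturated set $S$ and witnesses for its inferences. If $S$ is strictly
saturated, take the witnesses to be contained in the conclusions. Let
$\mathcal R$ be the finite set of pairs of atoms $(A,B)$ such that $A \succ B$
and both occur in the same candidate or in its witnesses. On ground atoms,
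write $A\theta \lra B\theta$ when $(A,B) \in \mathcal R$ and $A$ and $B$ have
the same level, a flat order having a single level. In such a pair, every
variable of $B$ occurs in $A$.

The next lemma is the model construction of \cite{BG}, applied to a set of
atoms and an order that we are free to choose.

\begin{lemma}\label{model}
Let $X$ be a set of ground atoms and $<$ a well-order on $X$ such that
$B\theta < A\theta$ whenever $(A,B) \in \mathcal R$ and
$A\theta, B\theta \in X$. Assume one of the following:
\begin{itemize}
\item $X$ contains all ground atoms,
\item $S$ is strictly saturated,
\item $\succ$ is flat and $X$ is closed under $\lra$.
\end{itemize}
Then the set $G$ of ground instances of $S$ whose atoms are all in $X$ has a
model.
\end{lemma}

\begin{proof}
Define a set $I$ of true atoms by recursion along $<$. Put $A$ in $I$ if $G$
contains a clause $C, A$ without selected literals, such that all atoms of $C$
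are $< A$ and $C$ is false. Extend $<$ to literals and clauses as above, and
suppose that $G$ has a least false clause $M$. It is not empty.

If $M$ has a selected literal $\neg A$, or has none and its greatest literal
is $\neg A$, then $A \in I$. Resolve $M$ with a clause that put $A$ in $I$.
Otherwise, nothing is selected and the greatest literal is an atom $A$. It
occurs at least twice, as otherwise $M$ would put $A$ in $I$. Factor it. In
both cases, the conclusion is false and is $< M$.

This step is the instance of a candidate by a substitution $\theta$. The
candidate is an inference: any comparison violating the ordering conditions
would be between identical atoms or recorded in $\mathcal R$, and would thus
hold for $<$ after applying $\theta$. Extend $\theta$ to a ground substitution
on the witnesses. Their atoms are then in $X$. This is immediate under the
first two assumptions. Under the third, it holds because each atom of a
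witness is $\preceq$ an atom of a premise.

The comparisons of the witnesses with the main premise or the conclusion are
also recorded in $\mathcal R$. So the instantiated witnesses are clauses of
$G$ that are $< M$, and they are true. The side premise is true as well. Hence
the conclusion is true, a contradiction. \qed
\end{proof}

\subsection{Rewriting at the root}

Rewrite systems oriented by an LPO or a KBO may have derivations whose length
has no primitive recursive bound \cite{Weiermann,Lepper}. But the relation
$\lra$ rewrites only at the root, and this makes it much weaker. A related
primitive recursive bound is known for the basic dependency pair method
\cite{MS}. For the LPO, we adapt the finitely branching approximations of
Buchholz \cite{Buchholz}. We count a term among its own descendants.

\begin{lemma}\label{root}
$\PRA$ proves that every ground atom has finitely many descendants for $\lra$.
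\end{lemma}

\begin{proof}
The statement is $\Pi_2$: each atom belongs to a finite set closed under
$\lra$. So we may work in $\WKL$, which is $\Pi_2$-conservative over $\PRA$
\cite{Simpson}. This theory proves K\"onig's lemma for trees whose levels are
bounded by a function, and proves that the lexicographic order on
$\mathbb N^k$ is well-founded, for each fixed $k$. Terms are built here from
all the symbols, and we identify each symbol with its rank in the precedence.
The inductions on $p$ and $q$ below are external.

\smallskip\noindent{\em Knuth-Bendix orders.}
For a ground term $t$, let $e(t)$ be the number of consecutive occurrences, at
the root of $t$, of the unary symbol of weight $0$, or $0$ if there is no such
symbol. Let $\rho_0(t)$ be the empty tuple and, for $t = f(t_1, ..., t_n)$,
$$\rho_{p+1}(t) = (w(t), e(t), f, \rho_p(t_1), ..., \rho_p(t_n), 0, ..., 0)$$
padded to a length that depends only on $p$. We show, by induction on $p$,
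that if $l \succ r$ has a derivation of height at most $p$, then
$\rho_p(l\theta)$ is lexicographically greater than $\rho_p(r\theta)$ for all
ground $\theta$.

The condition on variables gives $w(l\theta) \geq w(r\theta)$, strictly if
$w(l) > w(r)$. Assume these weights are equal. If $l = f^n(r)$, then $e$
decreases. If the head of $l$ is above that of $r$, then $e(r\theta) = 0$ and
the third component decreases. If the heads are equal, the induction
hypothesis applies to the first differing arguments, and it remains to check
that $e(l\theta) \geq e(r\theta)$. Both numbers are $0$ unless the head is the
unary symbol of weight $0$. In that case the two instantiated arguments have
the same weight, and the inequality follows from the induction hypothesis.

As $\mathcal R$ is finite, one $\rho_p$ decreases along all steps of $\lra$.
An atom has at most $|\mathcal R|$ successors, which can be computed, so
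K\"onig's lemma applies.

\smallskip\noindent{\em Lexicographic path orders.}
Define relations $\succ_p$ on ground terms. The relation $\succ_0$ is empty,
and $t = f(t_1, ..., t_n) \succ_{p+1} u$ if
\begin{itemize}
\item[(a)] $t_i = u$ or $t_i \succ_p u$ for some $i$, or
\item[(b)] $u = g(u_1, ..., u_m)$, $t \succ_p u_j$ for all $j$, and either $f$
is above $g$, or $f = g$ and $t_i \succ_p u_i$ at the first position where the
arguments differ.
\end{itemize}
By induction, ${\succ_p} \subseteq {\succ_{p+1}} \subseteq {\succ}$, a step of
$\succ_p$ increases depth by at most $p$, and $l\theta \succ_p r\theta$
whenever $l \succ r$ has a derivation of height at most $p$. So it suffices to
show, for each $p$, that every term has finitely many $\succ_p$-descendants.

This is trivial for $0$. Assume it for $p$, and let $d(t)$ be the number of
$\succ_p$-descendants of $t$. This function is computable, and $t \succ_p u$
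implies $d(t) > d(u)$. Put
$$v(f(t_1, ..., t_n)) = (f, d(t_1), ..., d(t_n), 0, ..., 0)$$
padded to a fixed length. Write $t \leadsto u$ if $v(t)$ is lexicographically
greater than $v(u)$ and the depth of $u$ exceeds that of $t$ by at most $p+1$.
Given a term $t_0$, the set $Y$ of $\leadsto$-descendants of the subterms of
$t_0$ is finite, by K\"onig's lemma. Let $Z \subseteq Y$ be the set of terms
all of whose subterms are in $Y$. It contains $t_0$.

We show by induction on $q \leq p+1$ that $Z$ is closed under $\succ_q$. Let
$t \in Z$ and $t \succ_{q+1} u$, with $q \leq p$. In case (a), $t_i \in Z$,
hence $u \in Z$. In case (b), all the $u_j$ are in $Z$ by the induction
hypothesis. Moreover $t \leadsto u$, because ${\succ_q} \subseteq {\succ_p}$.
So $u \in Y$, and hence $u \in Z$. Thus the finite set $Z$ contains all the
$\succ_{p+1}$-descendants of $t_0$. \qed
\end{proof}

\subsection{Application to the three theories}

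Say that $S$ is {\em Herbrand consistent} if each finite set of ground
instances of $S$ is propositionally satisfiable. Herbrand's theorem is
provable in $\PRA$, and so is $\Con(S) \Rightarrow \Con(U)$ when $S$
interprets a finitely axiomatized theory $U$. The necessity of the conditions
of Theorem~\ref{main} thus follows from the next proposition.

\begin{proposition}
Let $S$ be saturated for a flat or layered order.
\begin{enumerate}
\item If $S$ is strictly saturated, or the order is a flat positive KBO, then
$S$ is interpretable in $\Q$.
\item If the order is flat, then $\PRA$ proves that $S$ is Herbrand
consistent.
\item In all cases, $\PA$ proves that $S$ is Herbrand consistent.
\end{enumerate}
\end{proposition}

\begin{proof}
For a finite set $X$ ordered by $\prec$, the set $G$ can be listed in
elementary time and the proof of Lemma~\ref{model} goes through in $\EA$.

(1) By Example~\ref{base}, we may assume that $S$ contains equality clauses,
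so that it can be read as a theory with equality. Consider finitely many
ground instances of $S$. If $S$ is strictly saturated, let $X$ be the set of
their atoms. For a flat positive KBO, let $X$ be the set of all ground atoms
whose weight is at most the greatest weight of their atoms. This set is closed
under $\lra$ and has exponential size. In both cases, Lemma~\ref{model} shows
in $\EA$ that $S$ is Herbrand consistent. A cut free refutation of universal
sentences yields, in elementary time, an unsatisfiable set of ground
instances, so $\EA$ proves the cut free consistency of $S$. We conclude with
Friedman's theorem: a finitely axiomatized theory whose cut free consistency
is provable in $\EA$ is interpretable in $\Q$ \cite{VisserIL,Friedman}.

(2) Let $X$ be the set of descendants of the atoms of the given instances. It
is finite by Lemma~\ref{root}.

(3) Let $X$ be the set of all ground atoms, and enumerate it. Let $n(A)$ be
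the least $n$ such that $A$ is a descendant of the $n$-th atom. Define $<$ by
comparing levels first, then the numbers $n(A)$, and then using $\prec$. If
$A \lra B$, then $n(B) \leq n(A)$ and $B \prec A$. So $<$ respects all the
pairs of $\mathcal R$. By Lemma~\ref{root}, each atom has finitely many
predecessors on its own level.

The proof of Lemma~\ref{model} can now be carried out in $\PA$. The part of
$I$ on a given level is defined by an ordinary course-of-values recursion,
whose step is arithmetical in the parts on the lower levels. As the number of
levels is fixed, $I$ is defined by an arithmetical formula. The clauses of $G$
have bounded length and, once their literals are sorted, they are compared
lexicographically. So the existence of a least false clause needs a fixed
number of applications of the least number principle. \qed
\end{proof}

\section{Building strong saturated sets}\label{lower}

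The set $S_0$ is strictly saturated for an order in each of the six classes,
and it interprets $\Q$. This settles the cases of Theorem~\ref{main} that
concern $\Q$. For the others, we turn Example~\ref{first} into a calculus, and
we show that this calculus proves enough arithmetic.

\subsection{Redundancy as induction}

The terms of the calculus are built from variables, $0$ and $s$. A
{\em pattern} is a tuple $\bar p$ whose $i$-th entry is $0$ or $s\,x_i$. A
tuple of terms is {\em linear} if no variable occurs twice in it. A tuple
$\bar q \neq \bar p$ of the same length is {\em below} $\bar p$ if it is
linear, contains only variables of $\bar p$ and, at the first position where
they differ, $p_i$ is $s\,x_i$ and $q_i$ is $0$ or $x_i$.

\begin{definition}
The calculus $\Gamma$ derives quantifier free formulas with equality, whose
variables are read universally. It has the axioms $s\,x \neq 0$ and
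$s\,x = s\,y \Rightarrow x = y$, is closed under logical consequence, and has
two more principles.
\begin{itemize}
\item {\em Recursion.} We may introduce a predicate symbol $P$ with one axiom
$P(\bar p) \Leftrightarrow \psi_{\bar p}$ for each pattern $\bar p$ of its
arity. The variables of $\psi_{\bar p}$ must occur in $\bar p$, and each of
its atoms must use an earlier predicate, or be $P(\bar q)$ with $\bar q$ below
$\bar p$.
\item {\em Induction.} Let $\bar x$ include all the variables of $\varphi$. We
may derive $\varphi(\bar x)$ if, for each pattern $\bar p$, we have derived a
formula
$\varphi(\bar q_1) \wedge ... \wedge \varphi(\bar q_m) \Rightarrow
\varphi(\bar p)$, with $m \geq 0$ and all the $\bar q_j$ below $\bar p$.
\end{itemize}
The calculus $\Gamma^\exists$ is defined in the same way, with two changes. A
tuple below $\bar p$ may not have more occurrences of $s$ than $\bar p$, and
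there is a third principle.
\begin{itemize}
\item {\em Projection.} For a quantifier free formula $\psi(\bar x, y)$, we
may introduce a predicate symbol $P$ with the axiom
$\psi(\bar x, y) \Rightarrow P(\bar x)$. At any later point, from
$\psi(\bar x, y) \Rightarrow \varphi$, where $y$ does not occur in $\varphi$,
we may derive $P(\bar x) \Rightarrow \varphi$.
\end{itemize}
\end{definition}

Induction with $m = 0$ is case analysis. We may therefore leave a variable
unsplit in a line of a recursion or of an induction, this line standing for
its two instances. In particular, we may carry parameters, placed last, and
the ordinary induction rule is available in both calculi.

For $\varphi$ with variables $x_1, ..., x_k$, write $\varphi^N$ for
$N(x_1) \wedge ... \wedge N(x_k) \Rightarrow \varphi$, with $=$ replaced by
$\approx$. For the flat KBO, an atom $P(\bar t)$ may abbreviate
$P(\bar t, ..., \bar t)$, with a number of copies that depends only on $P$.
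This does not affect unification.

\begin{proposition}\label{realize}
If $\varphi$ is a theorem of $\Gamma$, then $\varphi^N$ follows from a set
containing $S_0$ and saturated for a flat LPO, and also from one saturated for
a flat KBO. If $\varphi$ is a theorem of $\Gamma^\exists$, the same holds for
a layered LPO and for a layered positive KBO.
\end{proposition}

\begin{proof}
Start with $S_0$, giving $s$ weight $0$ for the flat KBO and weight $1$ for
the layered one. We follow a derivation of $\varphi$ and extend the set so
that it entails $\chi^N$ for each line $\chi$. Logical consequence requires no
new clause, as $N$ is closed under $0$ and $s$, and $\approx$ is a congruence.

\smallskip\noindent{\em Fresh predicates.}
When we add a predicate $P$, we add its equality clauses and we extend the
order so that
\begin{itemize}
\item[(i)] $P(\bar p) \succ P(\bar q)$ whenever $\bar q$ is below $\bar p$,
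\item[(ii)] $P(\bar t) \succ A$ for finitely many prescribed tuples $\bar t$
and atoms $A$ of the old signature, where the variables of $A$ occur in
$\bar t$.
\end{itemize}
For an LPO, put $P$ at the top of the precedence. For the flat KBO, put $P$
below $s$, and take its weight and the number of copies of its arguments large
enough for (ii). Then (i) holds because $\bar q$ is linear, all terms of the
calculus have weight $1$, and $s\,x$ is greater than $0$ and $x$. In the
layered cases, put $P$ on a new highest level. Then (ii) holds for all old
atoms, whatever their variables. For the positive KBO, (i) follows from
linearity and the restriction on the occurrences of $s$.

Each clause we add has exactly one active literal, and active positive
literals with a given predicate are added only when this predicate is
introduced. Old inferences remain redundant, so we need only examine the new
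ones.

\smallskip\noindent{\em Recursion.}
Add the clauses $\ul{P(\bar p)}, C$ and $\ul{\neg P(\bar p)}, D$, where $C$
ranges over a conjunctive normal form of $\neg \psi_{\bar p}$ and $D$ over one
of $\psi_{\bar p}$. By (i) and (ii), the underlined literals are the greatest.
Distinct patterns do not unify, and every resolvent $C, D$ is a tautology. In
the same way, we can add an explicit definition
$F(\bar x) \Leftrightarrow \chi(\bar x)$ of any quantifier free formula. So we
may assume below that the formulas involved are atoms.

\smallskip\noindent{\em Induction.}
Let the conclusion be $F(x_1, ..., x_k)$, and let $B$ be fresh. For a pattern
$\bar p$ and $0 \leq i \leq k$, put
$\bar t = (p_1, ..., p_i, x_{i+1}, ..., x_k)$. Let $L_{\bar t}$ be the clause
formed with $\neg B(\bar t)$, $F(\bar t)$, and $\neg N(x)$ for each variable
$x$ of $\bar t$. Add the unit clause $B(\bar x)$ and all the clauses
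$L_{\bar t}$ with $i < k$, selecting $\neg N(x_{i+1})$. The clauses
$B(\bar x)$ and $L_{\bar x}$ entail $F(\bar x)^N$.

No negative literal with the predicate $B$ is active. So the only new
inferences resolve a clause $L_{\bar t}$ with $N(0)$ or with
$N(s\,x), \neg N(x)$, and their conclusions are the clauses of the same form
for $i+1$. These are in the set, except for the clauses $L_{\bar p}$, for
which the main premise contains $\neg B(\bar p)$.

Let $\bar q_1, ..., \bar q_m$ be the tuples used for $\bar p$ in the
derivation. The old clauses entail that, if the variables of $\bar p$ are in
$N$, then the entries of the $\bar q_j$ are in $N$ and
$F(\bar q_1) \wedge ... \wedge F(\bar q_m) \Rightarrow F(\bar p)$. By
Herbrand's theorem, this follows propositionally from finitely many instances
of old clauses, built from the old symbols and the variables of $\bar p$. Take
as witnesses these instances, together with the instances of $B(\bar x)$ and
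$L_{\bar x}$ at each $\bar q_j$. They entail $L_{\bar p}$. The old atoms in
these witnesses do not depend on $B$, so by (i) and (ii) we can extend the
order to make all the atoms of the witnesses smaller than $B(\bar p)$. The
witnesses are then smaller than the main premise.

\smallskip\noindent{\em Projection.}
Here the order is layered. To introduce $P$ for the atom $H(\bar x, y)$, add
$$\ul{P(\bar x)},\ \neg N(y),\ \neg H(\bar x, y)$$
which creates no inference. To derive $P(\bar x) \Rightarrow F(\bar z)$, where
$\bar z$ includes $\bar x$, take a fresh predicate $B$ without arguments. Add
the unit clause $B$ and
$$\ul{\neg P(\bar x)},\ \neg B,\ \neg N(z_1),\ ...,\ \neg N(z_n),\
F(\bar z)$$
with $\neg P(\bar x)$ selected. The only new inference replaces
$\neg P(\bar x)$ by $\neg N(y), \neg H(\bar x, y)$. By the premise of the rule
and Herbrand's theorem, its conclusion follows from finitely many instances of
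old clauses. All their atoms have a lower level than $B$. \qed
\end{proof}

\subsection{Recovering arithmetic}

The calculi have no quantifiers and no function symbols besides $0$ and $s$,
and their recursions cannot copy a variable. We recover what is missing in
existentially closed models, in the style of the conservation proofs of
Avigad \cite{Avigad}.

View either calculus as a universal theory, in the language of all the
predicates that can be introduced. Call a formula {\em valid} if it holds in
all existentially closed models of this theory. We use two standard facts.
First, every model embeds in an existentially closed one, so a valid
quantifier free formula is a theorem. Second, by compactness applied to the
diagram:
\begin{itemize}
\item[$(*)$] if $\psi$ is quantifier free and
$\exists \bar y~\psi(\bar a, \bar y)$ fails in an existentially closed model,
then there is a theorem
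$\psi(\bar x, \bar y) \Rightarrow \chi(\bar x, \bar z)$ and elements $\bar b$
of the model such that $\chi(\bar a, \bar b)$ fails.
\end{itemize}

\begin{proposition}\label{arith}
There are quantifier free formulas $\Add(x,y,z)$ and $\Mul(x,y,z)$ of
$\Gamma^\exists$ such that every universal theorem of $\PA$, written with $0$,
$s$ and the graphs of $+$ and $\times$, becomes a theorem of $\Gamma^\exists$
when these graphs are replaced by $\Add$ and $\Mul$. The same holds for
$\Gamma$ and $\PRA$.
\end{proposition}

\begin{proof}[for $\Gamma^\exists$]
If $P$ is introduced by projection, then
$P(\bar x) \Leftrightarrow \exists y~\psi(\bar x, y)$ is valid, by $(*)$ and
the projection rule. So every formula is validly equivalent to a quantifier
free one, and validity is closed under the induction rule for all formulas.
Applying this rule to
$(\varphi(0) \wedge \forall y~(\varphi(y) \Rightarrow \varphi(s\,y)))
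\Rightarrow \varphi(x)$ shows that all induction axioms are valid.

The following recursions are allowed in $\Gamma^\exists$. The intended
meanings of $A(y,x,z)$ and $M(y,u,v,z)$ are $z = x+y$ and $z = u + (u+v)y$.
$$\begin{array}{rcl@{\qquad}rcl}
A(0,x,z) &\Leftrightarrow& x = z &
M(0,0,v,z) &\Leftrightarrow& z = 0\\
A(s\,y,x,0) &\Leftrightarrow& \bot &
M(s\,y,0,v,z) &\Leftrightarrow& M(y,v,0,z)\\
A(s\,y,x,s\,z) &\Leftrightarrow& A(y,x,z) &
M(y,s\,u,v,0) &\Leftrightarrow& \bot\\
&&& M(y,s\,u,v,s\,z) &\Leftrightarrow& M(y,u,s\,v,z)
\end{array}$$
Take $A(y,x,z)$ for $\Add(x,y,z)$ and $M(y,0,x,z)$ for $\Mul(x,y,z)$. By
induction on $y$, $\Add$ is the graph of a function $+$ satisfying the usual
recursion equations, and hence $0 + x = x$ and $s\,v + u = v + s\,u$. By
induction on $u$, for all $v$ and $z$,
$$M(y,u,v,z) \Leftrightarrow \exists z'~(z = z' + u \wedge M(y,0,v+u,z'))$$
So $\Mul(x,s\,y,z)$ is equivalent to
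$\exists z'~(z = z' + x \wedge \Mul(x,y,z'))$, and $\Mul$ is the graph of a
function satisfying the recursion equations of $\times$. Thus every
existentially closed model is a model of $\PA$. \qed
\end{proof}

For $\Gamma$, we need a lemma. A {\em machine} with $k$ registers declares
some patterns of length $k$ to be {\em final}, and maps each other pattern
$\bar p$ to a tuple $\bar p'$ below $\bar p$.

\begin{lemma}\label{machine}
For each machine, the existentially closed models of $\Gamma$ have a uniformly
definable function $\run$ on $k$-tuples, such that $\run(\bar p) = \bar p$ for
final patterns and $\run(\bar p) = \run(\bar p')$ for the others. In the
language extended with the components of all these functions, each quantifier
free formula is validly equivalent to one of $\Gamma$. Hence the valid
quantifier free formulas of this language are closed under the induction rule
of $\Gamma$.
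\end{lemma}

\begin{proof}
Let $\Fin(\bar y)$ be the Boolean combination of the equations $y_i = 0$
stating that $\bar y$ has its zeros at exactly the same places as some final
pattern. Define
$$\Reach(\bar p, \bar y) \Leftrightarrow
(\bar p = \bar y \vee \Reach(\bar p', \bar y))$$
omitting the second disjunct when $\bar p$ is final. We get
$\Reach(\bar x, \bar x)$ by cases. For each non-final $\bar p$, we get
\begin{equation}\label{forward}
\Reach(\bar x, \bar p) \Rightarrow \Reach(\bar x, \bar p')
\end{equation}
by induction on $\bar x$. Indeed, let $\bar o$ be a pattern, with fresh
variables, such that $\Reach(\bar o, \bar p)$. If $\bar o = \bar p$, then
$\bar o$ is not final and $\bar o' = \bar p'$, by the axioms of $s$, so
$\Reach(\bar o', \bar p')$. Otherwise $\Reach(\bar o', \bar p)$, and the
induction hypothesis gives the same. In both cases
$\Reach(\bar o, \bar p')$.

The graph of $\run$ is $\Reach(\bar x, \bar y) \wedge \Fin(\bar y)$. Suppose
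that this formula provably implies $\chi(\bar x, \bar z)$. By induction on
$\bar y$, using (\ref{forward}), we derive
$\Reach(\bar x, \bar y) \Rightarrow \chi(\bar x, \bar z)$. Taking $\bar x$ for
$\bar y$, we derive $\chi(\bar x, \bar z)$. So, by $(*)$, the graph is total.

For a quantifier free formula $\varphi(\bar y, \bar z)$, define
$\Phi(\bar p, \bar z)$ by recursion, as $\varphi(\bar p, \bar z)$ if $\bar p$
is final and as $\Phi(\bar p', \bar z)$ otherwise. By induction on $\bar x$,
$$\Reach(\bar x, \bar y) \wedge \Fin(\bar y) \Rightarrow
(\Phi(\bar x, \bar z) \Leftrightarrow \varphi(\bar y, \bar z))$$
Taking $\bar y = \bar z$ for $\varphi$ shows that the graph is functional. The
equations of $\run$ then follow from the definition of $\Reach$. Finally,
$\varphi(\run(\bar t), \bar z)$ is validly equivalent to
$\Phi(\bar t, \bar z)$. To eliminate the new symbols from a formula, replace
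an innermost occurrence by a fresh variable, eliminate the other occurrences
recursively, and apply this equivalence. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{arith} for $\Gamma$]
Call a map between tuples {\em computed} if it is validly equal to
$\pi \circ \run \circ \iota$, where $\iota$ is a linear tuple of terms in the
input variables and $\pi$ extracts distinct registers. Linear tuples are
computed, by a machine all of whose patterns are final. If $f$ is computed, so
is $(\bar x, \bar z) \mapsto (f(\bar x), \bar z)$, by adding idle registers.

\smallskip\noindent{\em Composition.}
Let $f_i = \pi_i \circ \run_i \circ \iota_i$ for $i = 1, 2$. Consider the
machine
$$\begin{array}{rcl@{\qquad}l}
(s\,b, \bar p, \bar v) &\mapsto& (s\,b, \bar p', \bar v) &
\mbox{if $\bar p$ is not final in the first machine}\\
(s\,b, \bar p, \bar v) &\mapsto& (0, \bar 0, \iota_2 \pi_1 \bar p) &
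\mbox{if $\bar p$ is final in the first machine}\\
(0, \bar u, \bar p) &\mapsto& (0, \bar u, \bar p') &
\mbox{if $\bar p$ is not final in the second machine}
\end{array}$$
whose other patterns are final. Let $G$ run this machine and apply $\pi_2$ to
the third block. Induction on $\bar v$ gives
$G(0, \bar u, \bar v) = \pi_2\,\run_2(\bar v)$. Induction on $\bar u$ then
gives $G(s\,b, \bar u, \bar v) = f_2(\pi_1\,\run_1(\bar u))$. So
$f_2(f_1(\bar x)) = G(s\,0, \iota_1 \bar x, \bar 0)$ is computed.

\smallskip\noindent{\em Iteration.}
Let $f = \pi \circ \run \circ \iota$ have as many outputs as inputs. Consider
the machine
$$\begin{array}{rcl@{\qquad}l}
(s\,n, 0, \bar u) &\mapsto& (n, s\,0, \iota \pi \bar u)\\
(n, s\,b, \bar p) &\mapsto& (n, s\,b, \bar p') &
\mbox{if $\bar p$ is not final}\\
(n, s\,b, \bar p) &\mapsto& (n, 0, \bar p) & \mbox{if $\bar p$ is final}
\end{array}$$
where $(0, 0, \bar u)$ is final. Let $G$ run it and apply $\pi$ to the third
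block. Then $G(0, 0, \bar u) = \pi \bar u$, and induction on $\bar u$ gives
$G(0, s\,b, \bar u) = \pi\,\run(\bar u)$. We prove
$$G(s\,n, b, \bar u) = f(G(n, b, \bar u))$$
by induction on $(n, b, \bar u)$. For a non-final pattern, use the induction
hypothesis at its image: each of the three lines remains an instance of itself
when $s$ is added to the first register on both sides. For the final ones,
$$G(s\,0, 0, \bar u) = G(0, s\,0, \iota \pi \bar u) = f(\pi \bar u)
= f(G(0, 0, \bar u))$$
Now take $b = 0$, put $\bar x$ in the registers extracted by $\pi$, and put
$0$ in the rest of $\bar u$. We obtain a computed map $F$ with
$F(0, \bar x) = \bar x$ and $F(s\,n, \bar x) = f(F(n, \bar x))$.

\smallskip\noindent{\em Primitive recursion.}
Iterating $(y,z) \mapsto (s\,y, s\,z)$ $n$ times from $(0,0)$ yields $(n,n)$,
by induction on $n$. So copying is computed, and computed maps are closed
under tupling and arbitrary substitution. Given computed functions $g$ and
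$h$, iterate $(i, \bar x, y) \mapsto (s\,i, \bar x, h(i, \bar x, y))$ $n$
times from $(0, \bar x, g(\bar x))$. By induction, the first components of the
result are $n$ and $\bar x$. Hence the last one satisfies the equations of
primitive recursion from $g$ and $h$.

Thus each function symbol of $\PRA$ can be read as a computed function, so
that its defining equations are valid. The universal theorems of $\PRA$ are
derivable from these equations and the axioms of $s$ with the quantifier free
induction rule. By Lemma~\ref{machine}, they are valid. Take for $\Add$ and
$\Mul$ formulas of $\Gamma$ validly equivalent to $x + y = z$ and
$x \times y = z$. \qed
\end{proof}

\subsection{Interpretations}

So far, our saturated sets only entail universal statements about $N$, on
which $\Add$ and $\Mul$ need not be total. To get an interpretation, we
transfer these statements to the numbers provided by the sequentiality of
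$S_0$. We use three known facts.
\begin{itemize}
\item In $\EA$, every $\Pi_1$ sentence is equivalent to the unsolvability of a
Diophantine equation \cite{GD}.
\item Given an interpretation of $\BA$, every definable class of numbers
containing $0$ and closed under successor contains a definable {\em cut}, by
which we mean an initial segment closed under successor, $+$, $\times$ and
$\omega_1$. A cut again satisfies $\BA$. For each fixed $m$, there is a cut
for all of whose elements the $m$-fold exponential exists \cite{Pudlak,HP}.
\item The theory $\BA + \Con(U)$ interprets $U$ \cite{VisserForm}.
\end{itemize}

\begin{proof}[of Theorem~\ref{main}, concluded]
Let $T$ be $\PRA$ or $\PA$, and assume $T \vdash \Con(U)$. In $\EA$, the
sentence $\Con(U)$ is equivalent to a sentence $\delta$ stating that some
finite system of equations of the forms $x = 0$, $x = s\,y$, $x + y = z$ and
$x \times y = z$ has no solution. So $T \vdash \delta$. By
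Propositions~\ref{arith} and~\ref{realize}, there is a set $S \supseteq S_0$,
saturated for an order of the required class, that entails the relativizations
to $N$ of $\delta$, written with $\Add$ and $\Mul$, and of
$$\begin{array}{l@{\qquad}l}
\Add(x,0,x) & \Add(x,y,z) \Rightarrow \Add(x,s\,y,s\,z)\\
\Mul(x,0,0) & \Mul(x,y,u) \wedge \Add(u,x,z) \Rightarrow \Mul(x,s\,y,z)
\end{array}$$

Work in $S$, reading $\approx$ as equality, with the numbers and sequences of
Example~\ref{base}. Say that a sequence is {\em good for} a number $n$ if its
length exceeds $n$, its entry of index $0$ is the constant $0$ and, for all
$i < n$, its entry of index $i+1$ is $s$ applied to its entry of index $i$.
Consider the numbers $n$ such that good sequences for $n$ exist and all have
the same entry $h(n)$ of index $n$, this entry being in $N$. This class
contains $0$ and is closed under successor, with $h(0) = 0$ and
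$h(n+1) = s\,h(n)$. Let $J_0$ be a cut contained in it.

The class of $n \in J_0$ such that $\Add(h(m), h(n), h(m+n))$ for all
$m \in J_0$ contains $0$ and is closed under successor. Let $J_1$ be a cut
contained in it. The class of $n \in J_1$ such that
$\Mul(h(m), h(n), h(m \times n))$ for all $m \in J_1$ then also contains $0$
and is closed under successor. Let $J_2$ be a cut contained in it. The map $h$
would send a solution of the system in $J_2$ to a solution in $N$. Hence $J_2$
interprets $\BA + \delta$ in $S$.

For some $m$, this theory proves that no number whose $m$-fold exponential
exists is a proof of $\bot$ in $U$. Otherwise, by compactness, it would have a
model containing such a proof $c$ together with all the finitely iterated
exponentials of $c$. The elements bounded by one of these would form a model
of $\EA + \delta + \neg \Con(U)$, which is impossible. So $\Con(U)$ holds on a
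further cut. Thus $S$ interprets $\BA + \Con(U)$, and hence $U$. \qed
\end{proof}

The sets we have built are finite, consistent and sequential. By another
theorem of Friedman, such a theory interprets faithfully every theory it
interprets \cite{VisserFaith}. So the interpretation in Theorem~\ref{main} can
be chosen such that a sentence is provable in $U$ if and only if its
translation is provable in $S$. The saturated set can then be used to search
for proofs in $U$, as well as to certify its consistency.

\section{Comparing with Polarized resolution modulo}

The theories $\EA$, $\mathsf{I}\Sigma_n$ for $n \geq 1$, and $\ACA$ are
finitely axiomatizable. The first is provably consistent in $\PRA$ but is not
interpretable in $\Q$. The theories $\mathsf{I}\Sigma_n$ are provably
consistent in $\PA$ but not in $\PRA$. The last is not provably consistent in
$\PA$ \cite{HP,Simpson}. Hence the three bounds are distinct.

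\begin{corollary}
Among the orders of Theorem~\ref{main}:
\begin{itemize}
\item $\EA$ is interpretable in a set saturated for a flat KBO, and in one
saturated for a flat LPO, but in no set saturated for a flat positive KBO and
in no strictly saturated set,
\item each $\mathsf{I}\Sigma_n$, $n \geq 1$, is interpretable in a set
saturated for a layered positive KBO, but in no set saturated for a flat
order,
\item $\ACA$ is interpretable in no saturated set.
\end{itemize}
\end{corollary}

Polarized resolution modulo has no such bound. As observed by Burel
\cite{Burel}, a finite consistent set of clauses can be made one-way by taking
a copy of each clause for each choice of a selected literal. Only the
Set-of-support restriction then remains, so the method is complete, and it has
no inference to perform on the theory alone. This applies to the clausal form
of every consistent finitely axiomatized theory.

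For the orders considered here, $\ACA$ can therefore replace Simple type
theory in the separation of \cite{BD}, and the separation persists whatever
finite set of clauses is used to interpret it. No finitely axiomatized theory
provably consistent in $\PA$ has this property, since each of them is
interpretable in a saturated set.

\section{Conclusion}

For Knuth-Bendix orders and lexicographic path orders, the G\"odelian bound on
Ordered resolution with selection can be lowered until it is attained. All the
strength beyond Robinson arithmetic comes from redundancy, and its amount
depends on details of the order that are usually chosen for efficiency.
Allowing one unary symbol of weight $0$ raises it from $\Q$ to $\PRA$, and
comparing predicate symbols first raises it to $\PA$. In contrast, the
lexicographic path order gives no more than the Knuth-Bendix order, although
its order type is much larger.

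Our upper bounds use two features of the method: atoms are rewritten only at
the root, and only finitely many comparisons of atoms are needed, each valid
for all its instances. Superposition lacks the first, and clauses with
ordering constraints lack the second. We leave the strength of these two
extensions open.

\end{document}
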